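\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\unif}{Unif}
\DeclareMathOperator{\disp}{Disp}
\newcommand{\mr}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\est}{\widehat\theta}

\title{Diffusion Designs: Perfect Dispersion without Matched Groups in Experiments with Complex Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cytrynbaum and S\"avje show that the efficiency gain from a coupling design is a weighted sum of products of dispersion and match quality, two factors that compete through the size of the matched groups.
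We construct designs that avoid this competition.
Each treatment is read off a Brownian motion, which fixes its marginal law, and balance comes from correlating the motions.
Under a leverage condition, we obtain perfect dispersion on a chosen set of eigenspaces and replace match quality by the $R^2$ of a regression on covariates.
The modeled part of the influence functions is balanced with probability one, and the variance equals the least squares residual variance up to a relative error of the order of the leverage.
For $\alpha$-H\"older functions of $p$ covariates and $m$ uniform treatment coordinates, we show that the minimax normalized variance is of order $n^{-2\alpha/(p+m)}$ for every $\alpha>0$.
This rate is attained by a design whose variance never exceeds $1+\epsilon$ times that of independent assignment.
No coupling design improves on $n^{-2\alpha/(\alpha p+m)}$.
\end{abstract}

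\section{Introduction}

Consider an experiment that gives each of $n$ households a cash grant $D_i$ drawn from a continuous distribution $F$.
The researcher has baseline covariates $X_i$ and would like to keep them from being correlated with the grants by chance.
\citet{cs2026} propose \emph{coupling designs} for this purpose.
Households are matched into groups of $k$, and each group receives an exchangeable draw of $k$ grants that are spread over the support of $F$.
Their main theorem expresses the efficiency gain, one eigenspace at a time, as dispersion times match quality.

The theorem also shows what limits these designs.
Resolving fine features of the dose-response takes large groups, and large groups are poorly matched.
Exchangeability prevents the design from using covariate differences within a group, so even a response that is linear in both $X_i$ and the grant is estimated with error.
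Cytrynbaum and S\"avje ask whether non-exchangeable couplings, or designs without groups, can do better.
We show that they can, and determine by how much.
Our contributions are as follows:
\begin{enumerate}
\item In Section~\ref{sec:designs}, we introduce \emph{diffusion designs}, which implement any marginal $F$ exactly and use no fixed groups.
Their efficiency is an average of match qualities, with no dispersion factor.

\item Section~\ref{sec:efficiency} contains the main result, Theorem~\ref{thm:main}.
The experimenter chooses finitely many eigenspaces and a linear covariate model for each.
If the total leverage $h$ is below an inverse logarithm, a design balances all of these models with probability one.
For arbitrary influence functions, its variance is $1+O(h)$ times the residual variance of the models.
This error order cannot be improved.
Section~\ref{sec:clt} gives a central limit theorem for the design.

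\item In Section~\ref{sec:rates}, we find the minimax rate over all designs for H\"older classes of every order, with no logarithmic loss.
Every coupling design misses this rate by a power of $n$ once smoothness exceeds one.
\end{enumerate}

\subsection{Related Literature}

The closest work is \citet{cs2026}, whose framework we adopt.
For binary treatments, \citet{harshaw2024} bound the variance under the Gram--Schmidt Walk by a ridge regression loss.
Also for binary treatments, \citet{cytrynbaum2026} shows that the excess variance of matched pairs cannot fall faster than $n^{-2/p}$, proves lower bounds for all designs, and shows that a kernelized walk attains $n^{-\min(2\alpha/p,1)}$ up to logarithms.
Our lower bounds are counterparts of his for continuous treatments.
The penalty in a ridge bound keeps the guaranteed relative variance at order $1/n$ or above.
Theorem~\ref{thm:main} has no penalty and is two-sided, and the rates in Theorem~\ref{thm:rates} continue past $1/n$.
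\citet{guo2025} assign general treatments by transforming a Gaussian vector with one optimized correlation matrix.
We instead let the correlation matrix respond to the evolving assignment.

Correlating diffusions while preserving their marginal laws is a known way to reduce variance; see \citet{nusken2019} and \citet{bras2023}.
Moving randomly in the null space of balance constraints is the idea of the cube method \citep{deville2004}.
Our correlation matrix with a prescribed null space is the construction of \citet{saunderson2012}.
Our concentration lemma adapts the method of \citet{tropp2012}, and its scalar case is a H\"older inequality of the type in \citet{chen2015}.

When all units are identical, exact balance asks for an equal-weight quadrature rule with random nodes \citep{haber1969}.
On a sphere, one exists by rotating a spherical design \citep{bondarenko2013}, so existence in this case is not our contribution.
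\citet{neumayer2026} obtain exactness from independent nodes and nearly equal weights.
The exponent in Theorem~\ref{thm:rates} is that of randomized integration in $p+m$ dimensions \citep{bakhvalov1959,chopin2024}.
An experimenter has less freedom than a numerical integrator, since the weights, the covariates, and the law of each treatment are all fixed.

\section{Overview}\label{sec:overview}

A design $G$ is a joint law for $(D_i)_{i=1}^n$ with every marginal equal to a given distribution $F$ on $\mr^m$.
We study $\est=n^{-1}\sum_i s_i(D_i)$, where the influence functions $s_i\in L^2(F)$ are fixed and unknown.
It is unbiased for $\theta_n=n^{-1}\sum_iE_F[s_i]$ under every design.
For example, with potential outcomes $Y_i(\cdot)$, the choice $s_i(d)=Y_i(d)(d-E_FD)/\var_F(D)$ targets the slope of the best linear approximation to the average dose-response.
Under independent assignment, $n\var_{iid}(\est)=v_{iid}(s)\equiv n^{-1}\sum_i\var_F(s_i)$, which we take to be positive.

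\textbf{Coupling Designs.}
A coupling design partitions the units into groups of size $k\ge2$ and draws each group's treatments independently from one exchangeable law.
Suppose the eigenspaces of the operator $\phi\mapsto E[\phi(D_1)\mid D_2=\cdot\,]$ under this law span the mean-zero functions.
Then Theorem~5.7 of \citet{cs2026} states that
\begin{equation}\label{eq:cs}
1-\frac{\var_G(\est)}{\var_{iid}(\est)}=\sum_l w_l(s)\cdot\disp_G(l)\cdot Q_k(s^l).
\end{equation}
Here $s^l$ is the projection of $s$ on the $l$th eigenspace, $w_l(s)=v_{iid}(s^l)/v_{iid}(s)$, and the dispersion $\disp_G(l)\le1$ is $-(k-1)$ times the eigenvalue.
Match quality is
\[
Q_k(s)=1-\frac{1}{2n(k-1)v_{iid}(s)}\sum_g\sum_{i\ne j\in g}\var_F(s_i-s_j).
\]

\textbf{Small Steps.}
Suppose instead that treatments are generated by many small random steps.
Over one step, $\sum_is_i$ changes by the inner product of the vector of slopes with the vector of increments.
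If a model confines the slopes to a known subspace of $\mr^n$, we can draw the increments orthogonally to it.
Provided that each increment keeps its own variance, every unit follows the same law as before.
Balance thus reduces to finding a correlation matrix with a given null space, which requires neither similar units nor groups.

\section{Diffusion Designs}\label{sec:designs}

\subsection{Canonical Marginals}

Let $\mc U$ be a finite product of unit spheres of positive dimension, with uniform law $\nu$.
Fix a measurable map $T$ that carries $\nu$ to $F$.
Such a map exists for every $F$, whether discrete or continuous.
In particular, the angles on $(S^1)^m$ are uniform on a cube, so all the transport maps of \citet{cs2026} are available.
For common treatment spaces, $T$ can be a polynomial.
The heights on $(S^2)^m$ are uniform on $[-1,1]^m$, and the first $m$ coordinates on $S^{m+1}$ are uniform on the ball.

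We identify $s_i$ with $s_i\circ T$ and center it, which does not change $\est-\theta_n$.
For an array $s=(s_i)_{i=1}^n$ and $u\in\mc U^n$, write
\[
\|s\|^2=\sum_i\int s_i^2\,d\nu,\qquad s[u]=\sum_is_i(u_i).
\]

Let $a$ index the pairs $j<j'$ of coordinates belonging to the same sphere, and let $J_a=e_je_{j'}'-e_{j'}e_j'$ generate rotations in that plane.
Put $\nabla_a\phi(u)=\frac{d}{dx}\phi(e^{xJ_a}u)|_{x=0}$.
The Laplacian is $\Delta=\sum_a\nabla_a^2$ and the heat semigroup is $P_t=e^{t\Delta/2}$.
The mean-zero functions in $L^2(\nu)$ split as $\oplus_lE_l$, where each $E_l$ is spanned by products of spherical harmonics of fixed degrees.
These spaces are finite dimensional and rotation invariant, with $-\Delta=\lambda_l\ge1$ on $E_l$.
On the circle, $E_l$ holds the sine and cosine of frequency $l$.
On $S^2$, it has dimension $2l+1$ and contains the $l$th Legendre polynomial of the height.

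\subsection{Design Construction}

Let $C_t$ be a progressively measurable process of $n\times n$ correlation matrices.
Let $W^a$ be continuous martingales in $\mr^n$, starting at zero, with $d\langle W^a_i,W^b_j\rangle_t=\mathbf 1(a=b)(C_t)_{ij}\,dt$.
A \emph{correlated Brownian motion} on $\mc U^n$ solves
\begin{equation}\label{eq:sde}
dZ_{i,t}=\sum_aJ_aZ_{i,t}\,dW^a_{i,t}+\frac12\sum_aJ_a^2Z_{i,t}\,dt.
\end{equation}
Since $(C_t)_{ii}=1$, L\'evy's theorem makes $(W_i^a)_a$ a standard Brownian motion for each $i$.
Hence each $Z_i$ is a Brownian motion on $\mc U$ with semigroup $P_t$, however $C_t$ depends on the past.

A \emph{diffusion design} with horizon $\tau$ draws the $Z_{i,0}$ independently from $\nu$, runs \eqref{eq:sde}, and assigns $D_i=T(Z_{i,\tau})$.
Because $\nu$ is stationary, $D_i\sim F$ exactly.

To state its efficiency, let $g_t^a=(\nabla_aP_{\tau-t}s_i(Z_{i,t}))_{i=1}^n$ be the vector of slopes at time $t<\tau$, and define
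\[
\bar w_t(s)=\frac{\sum_a\|\nabla_aP_{\tau-t}s\|^2}{\|s\|^2},\qquad
\bar Q_t(s)=1-\frac{\sum_aE[(g^a_t)'C_tg^a_t]}{\sum_aE|g^a_t|^2}.
\]

\begin{thm}[Relative Efficiency]\label{thm:identity}
For every diffusion design $G$ and all $s_i\in L^2(F)$,
\[
1-\frac{\var_G(\est)}{\var_{iid}(\est)}=\int_0^\tau\bar w_t(s)\,\bar Q_t(s)\,dt,
\qquad 1-e^{-\tau}\le\int_0^\tau\bar w_t(s)\,dt\le1.
\]
If $C_t\preceq\kappa I$ for all $t$, then $\var_G(\est)\le\kappa\var_{iid}(\est)$.
\end{thm}

If $C_t$ has correlation $-1/(k-1)$ within groups of size $k$ and zero across them, then $\bar Q_t$ is the match quality coefficient applied to the slopes.
The weights sum to nearly one for every $s$, so there is no separate dispersion requirement.
The remaining task is to make $\bar Q_t$ large.
For this we may revise $C_t$ as the units move, and we may use regression in place of matching.

\section{Efficiency Theory}\label{sec:efficiency}

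For each eigenspace $E_l$, choose a subspace $B_l\subseteq\mr^n$, typically spanned by functions of the covariates.
We require $B_l\ne\{0\}$ for at least one and at most finitely many $l$.
Let $H_l$ be the orthogonal projection on $B_l$, and let $s^l_i$ be the projection of $s_i$ on $E_l$.
Regressing these components on the covariates gives fitted values $(H_ls^l)_i=\sum_j(H_l)_{ij}s^l_j$.
Define
\[
w_l(s)=\frac{\|s^l\|^2}{\|s\|^2},\qquad R_l^2(s)=\frac{\|H_ls^l\|^2}{\|s^l\|^2},
\]
with $R^2_l=0$ if $s^l=0$.
The \emph{model space} $V=\oplus_lB_l\otimes E_l$ is spanned by the arrays $(b_i\phi)_{i=1}^n$ with $b\in B_l$ and $\phi\in E_l$.
Its leverage and top eigenvalue are
\[
h=\max_i\sum_l\dim(E_l)\,(H_l)_{ii},\qquad\Lambda=\max\{\lambda_l:B_l\ne\{0\}\}.
\]
When leverage is equal across units, $h=\dim(V)/n$.

\begin{thm}[Efficiency with Perfect Dispersion]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
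If $h\log(2n\Lambda)\le c_0$, then there is a random $U\in\mc U^n$ with marginals $\nu$ such that:
\begin{enumerate}
\item[(a)] With probability one, $\sum_iv_i(U_i)=0$ for all $v\in V$.
\item[(b)] Under the design $G$ given by $D_i=T(U_i)$, for all $s_i\in L^2(F)$,
\begin{equation}\label{eq:main}
\frac{\var_G(\est)}{\var_{iid}(\est)}=(1+\epsilon_s)\sum_lw_l(s)\big(1-R^2_l(s)\big)
\quad\text{for some }\epsilon_s\in[-18h,10h].
\end{equation}
\end{enumerate}
\end{thm}

The design runs \eqref{eq:sde} from a randomly rotated balanced configuration, with increments orthogonal to the current regressors.
It depends on $V$ but not on $s$.
In the form of Equation~\eqref{eq:cs}, the theorem gives
\[
1-\frac{\var_G(\est)}{\var_{iid}(\est)}=\sum_lw_l(s)\cdot1\cdot R_l^2(s)+O(h).
\]
Dispersion is one on each chosen eigenspace, and each eigenspace has its own covariate model in place of a common tuple size.
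Matching is the special case in which $B_l$ is spanned by group indicators, for which $1-R_l^2=\frac{k-1}{k}(1-Q_k(s^l))$.
The error in \eqref{eq:main} is multiplicative, so the variance is zero when the model is correct.
When the model is useless, the variance rises by a factor of at most $1+10h$.

\begin{ex}[Dose-Response Slope]
Let $F=\unif[-1,1]$ and $\mc U=S^2$, so that the slope estimator has $s_i(d)=3dY_i(d)$.
Let $B_1=B_2$ be the column space of the $n\times p$ covariate matrix.
Then $\Lambda=6$ and $h$ is eight times the largest OLS leverage.
If the leverages are $O(p/n)$, the theorem allows $p$ to be a small multiple of $n/\log n$.
Whenever $Y_i(d)=X_i'\beta_0+(X_i'\beta_1)d$, we have $\est=\theta_n$ almost surely.
For any other responses, $n\var_G(\est)$ is $1+O(h)$ times the average variance left after regressing $s_i(d)$ on $X_id$ and $X_i(d^2-1/3)$.
\end{ex}

\begin{remark}[Sharpness]
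Let $\mc U=S^1$ and let $T$ be the angle.
First suppose only $B_1$ is nonzero, with dimension $b$ and equal leverages, so that $h=2b/n$.
Under any design satisfying (a), the correlation matrix of $(\cos D_i)_i$ has trace $n$ and annihilates $B_1$.
It therefore has an eigenvalue of at least $n/(n-b)\ge1+h/2$.
Thus the order of $\epsilon_s$ is optimal.

Next let $B_1=\dots=B_n$ be the constants, so that $h=2$.
Then (a) would make the first $n$ power sums of $n$ unit complex numbers vanish, which Newton's identities rule out.
Thus the leverage condition can be relaxed by at most its logarithm and constant.
\end{remark}

\section{Comparison with Coupling Designs}\label{sec:rates}

We now measure the improvement without assuming a parametric model.
Let $F=\unif[-1,1]^m$ and $X_i\in[-1,1]^p$, for fixed $p,m\ge1$.

\begin{assumption}[Regular Covariates]\label{ass:regular}
For a constant $\gamma\ge1$, every cube $A\subseteq[-1,1]^p$ of volume $|A|\ge(\log n)^2/n$ contains between $n|A|/\gamma$ and $\gamma n|A|$ of the $X_i$.
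\end{assumption}

This holds with probability tending to one for iid covariates whose density is bounded above and away from zero.
Let $\mc F_\alpha$ be the unit H\"older ball on $\Omega=[-1,1]^{p+m}$.
Its members have derivatives up to order $\lceil\alpha\rceil-1$ bounded by one, and the highest of these are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.
Define
\[
\mc R_\alpha(G)=\sup_{f\in\mc F_\alpha}n\var_G\Big(n^{-1}\sum_if(X_i,D_i)\Big).
\]
This is a worst-case excess variance.
Indeed, suppose $s_i=f(X_i,\cdot)+e_i$ for mean-zero random functions $e_i$ that are independent of each other and of the assignment.
On average, the $e_i$ then add the same amount to $n\var_G(\est)$ under every design.

\begin{thm}[Minimax Rate]\label{thm:rates}
Impose Assumption~\ref{ass:regular}.
Fix $\epsilon\in(0,1]$ and an integer $r\ge p+m$.
For each $\alpha\in(0,r]$ and all large $n$, the following hold with constants depending only on $(p,m,\gamma,\epsilon,r,\alpha)$.
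\begin{enumerate}
\item[(a)] Every design has $\mc R_\alpha(G)\gtrsim n^{-2\alpha/(p+m)}$.
\item[(b)] Every coupling design, with any tuple size, matching, and coupling, has $\mc R_\alpha(G)\gtrsim n^{-2\alpha/(\alpha p+m)}$.
\item[(c)] There is a diffusion design $G$, not depending on $\alpha$, with $\mc R_\alpha(G)\lesssim n^{-2\alpha/(p+m)}$ and $\var_G(\est)\le(1+\epsilon)\var_{iid}(\est)$ for all $s_i\in L^2(F)$.
\end{enumerate}
\end{thm}

The exponent in (b) stays below $2/p$, while the exponent in (c) grows without bound in $\alpha$.
With four covariates, one dose, and $\alpha=3$, the two rates are $n^{-6/13}$ and $n^{-6/5}$.

The design in (c) repeatedly divides the joint space of covariates and current treatments into small cells.
Within each cell it draws increments orthogonal to the slopes of local polynomials.
A cell whose occupants are badly placed is merged with its neighbors.
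This local repair is what avoids a logarithmic loss.

\section{Asymptotics}\label{sec:clt}

The design of Theorem~\ref{thm:main} has no independent groups, but its martingale structure still yields a normal limit.

\begin{prop}[CLT]\label{prop:clt}
Fix $\mc U$ and consider the designs constructed for Theorem~\ref{thm:main} as $n\to\infty$.
Let $e\ne0$ be the residual from projecting $s$ on $V$.
If $\sum_i\int e_i^4\,d\nu=o(\|e\|^4)$, then $(\est-\theta_n)/\var_G(\est)^{1/2}\Rightarrow\mc N(0,1)$.
\end{prop}

\section{Concluding Remarks}

The tradeoff between dispersion and match quality comes from randomizing exchangeably within fixed groups.
Without that restriction, an unadjusted estimator can have the variance of an infeasible regression on the complete influence functions, and it can attain the minimax rate at every order of smoothness.

Several questions remain.
We do not know whether the logarithm in Theorem~\ref{thm:main} is needed, and we have not optimized $c_0$.
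Our results concern the continuous-time process, and we have not analyzed the cost or error of simulating it.
Variance estimators for these designs are also left for future work.

\appendix
\section{Proofs}

Three auxiliary lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proofs for Section \ref{sec:designs}}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
For later use, let $Z$ be any correlated Brownian motion whose initial positions have marginals $\nu$, possibly dependent.
By It\^o's formula, $P_{\tau-t}s_i(Z_{i,t})$ is a martingale on $[0,\tau)$ with differential $\sum_ag^a_{i,t}\,dW^a_{i,t}$.
It converges in $L^2$ to $s_i(Z_{i,\tau})$.
Summing over $i$ and applying the It\^o isometry,
\begin{equation}\label{eq:ito}
E\,s[Z_\tau]^2=E\,(P_\tau s)[Z_0]^2+\int_0^\tau\sum_aE[(g_t^a)'C_tg_t^a]\,dt.
\end{equation}
Stationarity gives $E|g_t^a|^2=\|\nabla_aP_{\tau-t}s\|^2$.
Since each $\nabla_a$ is skew-adjoint,
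\begin{equation}\label{eq:energy}
\int_0^\tau\sum_a\|\nabla_aP_\sigma s\|^2\,d\sigma=\|s\|^2-\|P_\tau s\|^2,
\qquad\|P_\tau s\|^2\le e^{-\tau}\|s\|^2.
\end{equation}
With independent initial positions, the first term on the right of \eqref{eq:ito} is $\|P_\tau s\|^2$.
All claims follow, using $\kappa\ge1$ for the last.

With dependent initial positions, that term is at most $n\|P_\tau s\|^2$ by Cauchy--Schwarz.
In that case $C_t\preceq\kappa I$ gives
\begin{equation}\label{eq:dependent}
E\,s[Z_\tau]^2\le(\kappa+ne^{-\tau})\|s\|^2.\qedhere
\end{equation}
\end{proof}

\subsection{Proofs for Section \ref{sec:efficiency}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Regressors.}
Let $N=\dim V$.
Form an orthonormal basis of $V$ from products of orthonormal bases of the $B_l$ and $E_l$, and let $\Phi_i:\mc U\to\mr^N$ list the $i$th components of the basis elements.
A rotation will mean an element $\Theta$ of the product of the special orthogonal groups of the spheres.
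By invariance of the $E_l$, we have $\Phi_i(\Theta u)=\rho(\Theta)\Phi_i(u)$ for an orthogonal matrix $\rho(\Theta)$ that does not depend on $i$.
Hence $\nabla_a\Phi_i=K_a\Phi_i$ for skew-symmetric matrices $K_a$.
With $L=\sum_aK_a'K_a$, we have $\Delta\Phi_i=-L\Phi_i$ and $I\preceq L\preceq\Lambda I$.
Also $|\Phi_i|^2$ is constant on $\mc U$ and so equals its integral.
Therefore
\[
|\Phi_i|^2\le h,\qquad\sum_i\int\Phi_i\Phi_i'\,d\nu=I.
\]
Taking traces gives $1\le N\le nh$, so $1/n\le h$ and $\log(2n\Lambda)\le c_0n$.
By reducing $c_0$, we may assume that $h$ is below, and $n$ is above, any absolute constant.

For $u\in\mc U^n$, let $\Phi(u)$ be the $n\times N$ matrix with rows $\Phi_i(u_i)'$, and put
\[
b(u)=\sum_i\Phi_i(u_i),\qquad M(u)=\Phi(u)'\Phi(u),\qquad\mu(u)=\lambda_{\min}(M(u)).
\]
Claim (a) says that $b(U)=0$.

\emph{Step 2: The process.}
Where $\mu(u)\ge1/4$, the projection $H=\Phi M^{-1}\Phi'$ has diagonal at most $4h$.
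Lemma~\ref{lem:corr} supplies the correlation matrix $\mc C(H)=(I-H)\diag(y)(I-H)$.
Let $\vartheta(u)$ equal $0$ for $\mu\ge1/2$, equal $\pi/2$ for $\mu\le1/4$, and be linear in $\mu$ in between.
Define
\[
C(u)=\cos^2\vartheta(u)\,\mc C(H(u))+\sin^2\vartheta(u)\,I.
\]
Then $C=\Gamma\Gamma'$ for the Lipschitz matrix $\Gamma=[\cos\vartheta\,(I-H)\diag(y)^{1/2},\ \sin\vartheta\,I]$.
Let $W^a$ be the stochastic integral of $\Gamma(Z_t)$ against a Brownian motion in $\mr^{2n}$, independent across $a$.
Equation~\eqref{eq:sde} then has a unique solution on the compact manifold $\mc U^n$, with $C_t=C(Z_t)$.
Since $H\preceq4\Phi\Phi'$ where $\mu\ge1/4$, at every $u$ we have
\begin{equation}\label{eq:sandwich}
(1-8h)(I-4\Phi\Phi')\preceq C\preceq\kappa I,\qquad\kappa=1+8h.
\end{equation}
The functions $C$, $\mu$, and $|b|$ are unchanged when one rotation is applied to all units.

Write $y_{i,t}=\Phi_i(Z_{i,t})$.
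It\^o's formula gives
\begin{equation}\label{eq:features}
dy_{i,t}=\sum_aK_ay_{i,t}\,dW^a_{i,t}-\tfrac12Ly_{i,t}\,dt.
\end{equation}
While $\mu(Z_t)\ge1/2$ we have $\Phi'\Gamma=0$, so the martingale terms cancel in the sum over $i$.
Thus $db(Z_t)=-\frac12Lb(Z_t)\,dt$, and
\begin{equation}\label{eq:decay}
|b(Z_t)|\le e^{-t/2}|b(Z_0)|\quad\text{until $\mu(Z_t)$ first falls below $1/2$.}
\end{equation}

\emph{Step 3: Stability.}
We claim that if $Z_0=z$ is fixed and $\mu(z)\ge\mu_0$, where $\mu_0\in(0,1]$, then
\begin{equation}\label{eq:stable}
\Pr\big(\mu(Z_t)\ge\mu_0-1/8\text{ for all }t\le n^2\big)\ge1-n^{-2}.
\end{equation}
Given its driving noise, \eqref{eq:sde} is linear.
So $Z_{i,t}=\Theta_{i,t}z_i$ for a random rotation whose law is the same for all $i$.
It follows that
\[
E\,M(Z_t)=E[\rho(\Theta_{1,t})M(z)\rho(\Theta_{1,t})']\succeq\mu_0I.
\]
By Lemma~\ref{lem:chernoff} and $\kappa\le2$, at each fixed $t$ we have $\Pr(\mu(Z_t)\le\mu_0-1/16)\le ne^{-1/(1024h)}$.

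Cut $[0,n^2]$ into intervals of length $\zeta\le1/\Lambda$.
In \eqref{eq:features}, both the norm of the drift and the rate of quadratic variation are at most $\Lambda$.
The Burkholder--Davis--Gundy inequality gives $E\sup_{x\le\zeta}|y_{i,t+x}-y_{i,t}|^4\lesssim(\Lambda\zeta)^2$, with an absolute constant.
Moreover, $\|M(Z_{t+x})-M(Z_t)\|_{op}\le2\sum_i|y_{i,t+x}-y_{i,t}|$.
So $\mu$ moves by more than $1/16$ from the start of a given interval with probability at most $c_1n^4\Lambda^2\zeta^2$, for an absolute $c_1\ge1$.
The event in \eqref{eq:stable} therefore fails with probability at most
\[
n^3\zeta^{-1}e^{-1/(1024h)}+c_1n^6\Lambda^2\zeta.
\]
Take $\zeta^{-1}=\lceil2c_1n^8\Lambda^2\rceil$.
For small $c_0$, both terms are at most $n^{-2}/2$.

\emph{Step 4: A balanced starting point.}
Lemma~\ref{lem:chernoff}, applied at time zero to independent uniform positions, shows that some configuration has $\mu\ge7/8$.
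Run the process from there until time $n^2$.
By \eqref{eq:decay} and \eqref{eq:stable}, there is a point $z$ with $\mu(z)\ge3/4$ and $|b(z)|\le ne^{-n^2/2}$.

Let $z^*$ minimize $|b(u)|+\frac12\dist(u,z)$ over $\mc U^n$, using Riemannian distance.
Then $\dist(z^*,z)\le2|b(z)|$.
Each $\Phi_i$ is $\sqrt\Lambda$-Lipschitz, so
\[
\mu(z^*)\ge3/4-4n^2\sqrt\Lambda\,e^{-n^2/2}\ge5/8.
\]
Suppose $b(z^*)\ne0$, and let $x=b(z^*)/|b(z^*)|$.
The squared norm of the gradient of $|b|$ at $z^*$ is
\[
\sum_{i,a}(x'K_a\Phi_i(z_i^*))^2=\sum_ax'K_aM(z^*)K_a'x\ge\tfrac58\,x'Lx>\tfrac14.
\]
A short step against this gradient would lower the objective, which is a contradiction.
Hence $b(z^*)=0$.

\emph{Step 5: The design.}
Run $Z$ from $z^*$, and let $\mc E$ be the event that $\mu(Z_t)\ge1/2$ for all $t\le n^2$.
Independently draw $\xi\sim\unif[0,n^2]$ and a Haar distributed rotation $\Theta$.
Set
\[
U=\Theta Z_\xi\ \text{ on }\mc E,\qquad U=\Theta z^*\ \text{ otherwise.}
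\]
The rotation gives each $U_i$ the law $\nu$, and \eqref{eq:decay} gives $b(U)=0$.
This proves (a).

\emph{Step 6: The variance.}
Let $e$ be the residual from projecting $s$ on $V$.
Then $s[U]=e[U]$ by (a), and $\|e\|^2/\|s\|^2=\sum_lw_l(1-R_l^2)$.
By homogeneity, it suffices to show that $E\,e[U]^2\in[1-18h,1+10h]$ when $\|e\|=1$.

Put $\tilde Z=\Theta Z$.
For any fixed $u$, Cauchy--Schwarz gives $E\,e[\Theta u]^2\le n$.
Since $\Theta$ is independent of $(Z,\xi)$ and $\Pr(\mc E^c)\le n^{-2}$,
\begin{equation}\label{eq:fallback}
\big|E\,e[U]^2-E\,e[\tilde Z_\xi]^2\big|\le1/n\le h.
\end{equation}
Conjugation by $\Theta$ acts orthogonally on the span of the $J_a$.
Thus $\tilde Z$ is a correlated Brownian motion with correlation $C(\tilde Z_t)$ and marginals $\nu$.
Averaging \eqref{eq:dependent} over $\xi$ and using $Ee^{-\xi}\le n^{-2}$ gives $E\,e[\tilde Z_\xi]^2\le\kappa+1/n\le1+9h$.

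For the lower bound, fix $a$ and $\sigma>0$, and let $\phi=\nabla_aP_\sigma e$.
The operators $\nabla_a$ and $P_\sigma$ preserve $V$, as do their adjoints, so $\phi\perp V$.
Let $g=(\phi_i(\tilde Z_{i,t}))_i$.
Then $\Phi(\tilde Z_t)'g=\sum_i(\Phi_i\phi_i)(\tilde Z_{i,t})$ has mean zero.
Apply \eqref{eq:dependent} to each of its coordinates, after centering the summands.
Since $|\Phi_i|^2\le h$, this gives
\[
E|\Phi(\tilde Z_t)'g|^2\le(\kappa+ne^{-t})\,h\,\|\phi\|^2.
\]
Combining this with \eqref{eq:ito} and \eqref{eq:sandwich},
\[
E\,e[\tilde Z_\xi]^2\ge(1-8h)\,E\int_0^\xi\sum_a\|\nabla_aP_\sigma e\|^2\Big(1-4h\kappa-4hne^{-(\xi-\sigma)}\Big)d\sigma.
\]
For each $\sigma$, we have $E[e^{-(\xi-\sigma)}\mathbf 1(\xi\ge\sigma)]\le n^{-2}$.
By \eqref{eq:energy}, the right side is at least
\[
(1-8h)(1-n^{-2}-4h\kappa-4h/n)\ge(1-8h)(1-9h)\ge1-17h.
\]
Together with \eqref{eq:fallback}, these two bounds prove (b).
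\end{proof}

\subsection{Proofs for Section \ref{sec:rates}}

Write $q=p+m$, and let $c$ denote positive constants that may change between occurrences.

\begin{proof}[Proof of Theorem \ref{thm:rates}(a)]
We use Bakhvalov's random bump argument.
Fix a smooth $\psi:\mr^q\to[0,1]$ that equals one on $[0,1]^q$ and has compact support in $(-1,2)^q$.
For $\delta\le1/3$ and $z\in\mathbb Z^q$, put $\psi_z=\psi(\cdot/\delta-z)$ and $S_z=\sum_i\psi_z(X_i,D_i)$.
Then $\sum_z\psi_z^2\ge1$ and $\sum_z\psi_z\le3^q$.
For all signs $\varepsilon_z$, the function $c\delta^\alpha\sum_z\varepsilon_z\psi_z$ lies in $\mc F_\alpha$.
Averaging over independent signs and using $\psi_z\ge0$,
\[
\mc R_\alpha(G)\gtrsim\frac{\delta^{2\alpha}}n\sum_z\big(ES_z^2-(ES_z)^2\big)\ge\delta^{2\alpha}\big(1-3^q\max_zES_z\big).
\]
Take $\delta=cn^{-1/q}$.
By Assumption~\ref{ass:regular}, $ES_z\lesssim n\delta^p\delta^m$, so the last factor is at least $1/2$ for small $c$.
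\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(b)]
Apply the preceding argument to the $k$ treatments of one group, with bumps in $d$ alone and $\delta=ck^{-1/m}$.
Since the groups' treatments are independent and identically distributed, $\mc R_\alpha(G)\gtrsim k^{-2\alpha/m}$.
This proves the claim if $k\le k^*\equiv n^{m/(\alpha p+m)}$.

Suppose $k>k^*$.
Let $\varrho\ge-1/(k-1)$ be the within-group correlation of the first treatment coordinate.
If $\varrho\ge0$, the function $f=cd_1$ gives $\mc R_\alpha(G)\gtrsim1$.
If $\varrho<0$, then for each group $g$ and each covariate $j$,
\begin{align*}
3\var_G\Big(\sum_{i\in g}X_{ij}D_{i1}\Big)
&=(1-\varrho)\sum_{i\in g}(X_{ij}-\bar X_{gj})^2+(1+(k-1)\varrho)k\bar X_{gj}^2\\
&\ge\sum_{i\in g}(X_{ij}-\bar X_{gj})^2.
\end{align*}
By Assumption~\ref{ass:regular}, a cube of side $c(k/n)^{1/p}$ centered at $\bar X_g$ holds at most $k/2$ units when $c$ is small.
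Thus $\sum_{i\in g}|X_i-\bar X_g|^2\gtrsim k(k/n)^{2/p}$.
Averaging over the functions $f=cx_jd_1$ gives $\mc R_\alpha(G)\gtrsim(k^*/n)^{2/p}=n^{-2\alpha/(\alpha p+m)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(c)]
Take $\mc U=(S^2)^m$ and $T(u)=(u_{j3})_{j=1}^m$.
Write $\omega_j=1-d_j^2=u_{j1}^2+u_{j2}^2$ and $\partial_j=\partial/\partial d_j$.
For a constant $k_0\ge1$ chosen below, let $\delta$ be the power of two with $k_0\le n\delta^q<2^qk_0$.
A \emph{cell} is a dyadic subcube of $\Omega$ with side $2^\ell\delta$ for some level $\ell\ge0$.
Boundaries are assigned so that the cells form nested partitions.

\emph{Step 1: Local regressors.}
For a cell $A$, let $V_A$ consist of the arrays
\[
v_i(u)=\mathbf 1\{(X_i,T(u))\in A\}\sum_{j=1}^m\sum_{b=1}^2u_{jb}\,\pi_{jb}(X_i,T(u)),
\]
where the $\pi_{jb}$ are polynomials of degree less than $r$.
Its dimension is bounded by a constant.
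Given $T(u)$, the $u_{jb}$ are centered and uncorrelated with variances $\omega_j/2$.
Hence
\[
\|v\|^2=\frac12\sum_{j,b}\sum_i\int(\mathbf 1_A\,\omega_j\pi_{jb}^2)(X_i,d)\,dF(d).
\]
By Markov's inequality for polynomials, $|\pi_{jb}|\ge\frac12\sup_A|\pi_{jb}|$ on a subcube whose side and distance from $\partial A$ are both at least $c$ times the side of $A$.
By concavity, $\omega_j\ge c\sup_A\omega_j$ on that subcube.
Assumption~\ref{ass:regular} applies to its covariate projection, because $n\delta^p\ge n^{m/q}$.
Therefore
\[
\|v\|^2\gtrsim n|A|\sum_{j,b}\sup_A\omega_j\sup_A\pi_{jb}^2\gtrsim n|A|\sup_{i,u}v_i(u)^2.
\]
Let $\Phi_i^A$ list the $i$th components of an orthonormal basis of $V_A$.
We have shown that $|\Phi^A_i|^2\le c_2/(n|A|)$, where $c_2$ does not depend on $k_0$.

\emph{Step 2: The design.}
Given a configuration in $\mc U^n$, call $A$ \emph{good} if the Gram matrix $\sum_i\Phi_i^A(\Phi_i^A)'$, evaluated at that configuration, is at least $I/2$.
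If $\Omega$ is not good, set $C=I$.
Otherwise start from $\Omega$ and recursively split each cell of positive level whose children are all good.
The resulting \emph{leaves} are good and partition $\Omega$.

Let $H$ project on the span of the arrays in all the leaf spaces $V_A$, evaluated at the configuration.
Different leaves involve disjoint sets of units, so $H_{ii}\le2c_2/k_0$.
Choose $k_0$ so that this is at most $\epsilon/6$, and set $C=\mc C(H)$ from Lemma~\ref{lem:corr}.
Then $C\preceq(1+\epsilon)(I-H)$.

The design has horizon $\tau=2r\log(1/\delta)$.
It recomputes $C$ at multiples of $\zeta=\delta^{2r}$ and holds it fixed in between, so the process is well defined.
Theorem~\ref{thm:identity} gives the $1+\epsilon$ guarantee.

\emph{Step 3: Large leaves are rare.}
At any fixed time, Lemma~\ref{lem:chernoff} shows that $A$ fails to be good with probability $\lesssim e^{-cn|A|}$.
A leaf of positive level has a child that is not good.
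So a cell of level $\ell$ is a leaf with probability $\lesssim e^{-c2^\ell}$, and this is trivially true for $\ell=0$ as well.
Let $n_A$ count the units currently in $A$.
Then $En_A\lesssim n|A|$, and $\var(n_A)\le2En_A$ by Theorem~\ref{thm:identity}.
Since $n|A|\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:leaf}
E[n_A\mathbf 1(A\text{ is a leaf})]\lesssim n|A|e^{-c2^\ell}.
\end{equation}

\emph{Step 4: An energy bound.}
Let $f$ be a polynomial of any degree and let $s_i=f(X_i,T(\cdot))$.
Up to centering, $P_\sigma s_i=f_\sigma(X_i,T(\cdot))$, where the polynomial $f_\sigma$ solves $\partial_\sigma f_\sigma=\frac12\sum_j\partial_j(\omega_j\partial_jf_\sigma)$ with $f_0=f$.
Let $\psi$ be a partial derivative of $f_\sigma$ in $(x,d)$ of total order $r$, with order $\beta_j$ in $d_j$.
Differentiating the equation gives
\[
2\partial_\sigma\psi=\sum_j\big[\partial_j(\omega_j\partial_j\psi)-2\beta_jd_j\partial_j\psi-\beta_j(\beta_j+1)\psi\big].
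\]
Multiplying by $\psi$ and integrating by parts,
\[
\frac d{d\sigma}\int_\Omega\psi^2=-\sum_j\Big[\int_\Omega\omega_j(\partial_j\psi)^2+\beta_j\int_{\{d_j=\pm1\}}\psi^2+\beta_j^2\int_\Omega\psi^2\Big].
\]
Let $D^r$ collect all derivatives of order $r$, and put $\mc G_\sigma=\sum_j\omega_j|D^r\partial_jf_\sigma|^2$.
It follows that
\begin{equation}\label{eq:legendre}
\int_0^\infty\!\!\int_\Omega\mc G_\sigma\,d\sigma\le\int_\Omega|D^rf|^2\lesssim\|f\|_{C^r}^2.
\end{equation}

\emph{Step 5: The variance for smooth $f$.}
Fix $t<\tau$, let $\sigma=\tau-t$, and let $t'\le t$ be the latest update time.
Put $\bar g_t^a=(\nabla_aP_\sigma s_i(Z_{i,t'}))_i$.
For $\phi\in E_l$, stationarity gives
\[
E(\phi(Z_{i,t})-\phi(Z_{i,t'}))^2=2(1-e^{-\lambda_l(t-t')/2})\int\phi^2d\nu\le\zeta\lambda_l\int\phi^2d\nu,
\]
and increments from different eigenspaces are uncorrelated.
Since $\nabla_a$ preserves each $E_l$,
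\begin{equation}\label{eq:lag}
\int_0^\tau\sum_aE|g^a_t-\bar g^a_t|^2dt\le\zeta\sum_l\lambda_l\|s^l\|^2=\zeta\sum_a\|\nabla_as\|^2\lesssim n\zeta\|f\|^2_{C^1}.
\end{equation}

Each $\nabla_aP_\sigma s_i$ is either zero or $\pm u_{jb}\partial_jf_\sigma$, with one index $a$ for each pair $(j,b)$.
Suppose $\Omega$ is good at time $t'$.
On each leaf, we may subtract from $\partial_jf_\sigma$ any polynomial of degree less than $r$ without changing $(I-H)\bar g_t^a$.
Lemma~\ref{lem:approx}, with weight $\omega_j$, then gives
\[
\sum_a(\bar g_t^a)'C_t\bar g_t^a\lesssim\sum_{\text{leaves }A}n_A\,\frac{\operatorname{side}(A)^{2r}}{|A|}\int_A\mc G_\sigma.
\]
By \eqref{eq:leaf}, the expectation of the right side is at most a constant times
\[
n\delta^{2r}\sum_{\ell\ge0}4^{\ell r}e^{-c2^\ell}\int_\Omega\mc G_\sigma\lesssim n\delta^{2r}\int_\Omega\mc G_\sigma.
\]
Since $\nabla_a$ commutes with $P_\sigma$, we always have $\sum_a|\bar g_t^a|^2\lesssim n\|f\|_{C^1}^2$.
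The event that $\Omega$ is not good thus contributes $\lesssim ne^{-cn}\|f\|_{C^1}^2$.
Insert these bounds into \eqref{eq:ito}, using $g'Cg\le2\bar g'C\bar g+4|g-\bar g|^2$ together with \eqref{eq:legendre} and \eqref{eq:lag}:
\begin{equation}\label{eq:smooth}
n\var_G(\est)\lesssim\big(e^{-\tau}+\zeta+\tau e^{-cn}+\delta^{2r}\big)\|f\|_{C^r}^2\lesssim\delta^{2r}\|f\|_{C^r}^2.
\end{equation}
The constants do not depend on the degree of $f$.
By density of polynomials, \eqref{eq:smooth} holds for all $f\in C^r(\Omega)$.

\emph{Step 6: H\"older functions.}
Let $f\in\mc F_\alpha$ with $\alpha\le r$.
Extend it to $\mr^q$ with bounded H\"older norm.
Convolve at bandwidth $\delta$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r$ vanish.
By Taylor's theorem, the result $f^\delta$ has $\|f-f^\delta\|_\infty\lesssim\delta^\alpha$ and $\|f^\delta\|_{C^r}\lesssim\delta^{\alpha-r}$.
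Apply \eqref{eq:smooth} to $f^\delta$ and the $1+\epsilon$ guarantee to $f-f^\delta$.
This gives $\mc R_\alpha(G)\lesssim\delta^{2\alpha}\lesssim n^{-2\alpha/q}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:clt}}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Normalize $\|e\|=1$ and use the notation from the proof of Theorem~\ref{thm:main}.
The leverage condition forces $h\to0$, so $n^2\var_G(\est)\to1$.
On $\mc E$, which has probability tending to one,
\[
n(\est-\theta_n)=e[\tilde Z_\xi]=(P_\xi e)[\tilde Z_0]+\mc M,
\]
where $\mc M$ is the stochastic integral underlying \eqref{eq:ito}, with $(\Theta,\xi)$ revealed at time zero.
The first term has second moment at most $1/n$.
So the quadratic variation of $\mc M$ has $E\langle\mc M\rangle\to1$.

Let $I_i=\int_0^\xi\sum_a(g^a_{i,t})^2dt$, with slopes computed from $e$, and let $I_+=\sum_iI_i$.
Then $\langle\mc M\rangle\le\kappa I_+$ and $EI_+\le1$.
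Hence $E|\kappa I_+-\langle\mc M\rangle|\to0$.

Given $(\Theta,\xi)$, the variable $I_i$ is a functional of the Brownian motion driving unit $i$.
By martingale representation, it is a constant plus a stochastic integral against that motion.
The It\^o isometry and $C_t\preceq\kappa I$ give $\var(I_+\mid\Theta,\xi)\le\kappa\sum_iE[I_i^2\mid\Theta,\xi]$.
The Burkholder--Davis--Gundy and Doob inequalities give $EI_i^2\lesssim\int e_i^4d\nu$, so this conditional variance vanishes in probability.
Finally,
\[
E[I_+\mid\Theta,\xi]=\sum_i\big(P_\xi(e_i^2)-(P_\xi e_i)^2\big)(\tilde Z_{i,0})\to1
\]
in probability, because $\xi\to\infty$ in probability and the heat kernel on $\mc U$ tends uniformly to one.
Thus $\langle\mc M\rangle\to1$ in probability.
By the Dambis--Dubins--Schwarz theorem, $\mc M$ is a Brownian motion evaluated at $\langle\mc M\rangle$, so $\mc M\Rightarrow\mc N(0,1)$.
\end{proof}

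\subsection{Lemmas}\label{app:lemmas}

The first lemma records eigenvalue bounds for the matrix used by \citet[Theorem~4.2]{saunderson2012}.

\begin{lem}[Correlation Matrices]\label{lem:corr}
Let $H$ be an orthogonal projection with $\max_iH_{ii}\le\eta\le1/6$, and let $\Pi=I-H$.
The entrywise square $\Pi\circ\Pi$ is invertible, and $y=(\Pi\circ\Pi)^{-1}\mathbf 1$ has $|y_i-1|\le2\eta$.
The matrix $\mc C(H)=\Pi\diag(y)\Pi$ is a correlation matrix with $(1-2\eta)\Pi\preceq\mc C(H)\preceq(1+2\eta)\Pi$.
\end{lem}

\begin{proof}
Since $\sum_jH_{ij}^2=H_{ii}$, row $i$ of $\Pi\circ\Pi-I$ has absolute sum $3H_{ii}-2H_{ii}^2\le1/2$.
So $\Pi\circ\Pi$ has an inverse of norm at most two on $\ell_\infty$.
Also $(\Pi\circ\Pi)(y-\mathbf 1)=(H_{ii})_i$, which gives the bound on $y$ and hence on $\mc C(H)$.
Finally, $\mc C(H)_{ii}=\sum_j\Pi_{ij}^2y_j=1$.
\end{proof}

\begin{lem}[Matrix Concentration]\label{lem:chernoff}
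Let $Z$ be a correlated Brownian motion with $C_\sigma\preceq\kappa I$ and independent, possibly deterministic, initial positions.
Let $\Psi_i:\mc U\to\mr^N$ be measurable with $|\Psi_i|^2\le h$.
Fix $t\ge0$ and put $M=\sum_i(\Psi_i\Psi_i')(Z_{i,t})$.
If $EM\succeq\mu_0I$ with $\mu_0\in(0,1]$, then for $x>0$,
\[
\Pr(\lambda_{\min}(M)\le\mu_0-x)\le N\exp(-x^2/(2\kappa h)).
\]
\end{lem}

\begin{proof}
For positive definite matrices $m_1,\dots,m_n$, put $Y=\kappa^{-1}\sum_i\log m_i$ and $\mc P(m)=\tr e^Y$.
Let $\mc Q$ be the Hessian of the convex function $\tr\exp$ at $Y$.
For a symmetric direction $S$, let $\dot L_i$ and $\ddot L_i$ be the first two derivatives of $\log(m_i+\varepsilon S)$ at $\varepsilon=0$.
By \citet{lieb1973}, the map $m\mapsto\tr\exp(Y_0+\log m)$ is concave on positive definite matrices for every symmetric $Y_0$.
Taking $Y_0=Y-\log m_i$ gives
\begin{equation}\label{eq:lieb}
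\mc Q(\dot L_i,\dot L_i)+\tr(e^Y\ddot L_i)\le0.
\end{equation}
The second derivative of $\mc P$ in its $i$th argument is $\kappa^{-2}\mc Q(\dot L_i,\dot L_i)+\kappa^{-1}\tr(e^Y\ddot L_i)$.
Since $\kappa\ge1$, \eqref{eq:lieb} shows that $\mc P$ is concave in each argument separately.

Let $\Xi_i=\exp(-x\Psi_i\Psi_i'/h)$.
The martingales $m_{i,\sigma}=P_{t-\sigma}\Xi_i(Z_{i,\sigma})$ lie between $e^{-x}I$ and $I$, and converge to $\Xi_i(Z_{i,t})$ as $\sigma\uparrow t$.
Write $\dot L_{ia}$ and $\ddot L_{ia}$ for the derivatives in direction $\nabla_aP_{t-\sigma}\Xi_i(Z_{i,\sigma})$.
By It\^o's formula, the drift of $\mc P(m_\sigma)$ is
\[
\frac12\sum_a\Big[\kappa^{-2}\sum_{i,j}(C_\sigma)_{ij}\mc Q(\dot L_{ia},\dot L_{ja})+\kappa^{-1}\sum_i\tr(e^Y\ddot L_{ia})\Big].
\]
The matrix $(\mc Q(\dot L_{ia},\dot L_{ja}))_{ij}$ is positive semidefinite, so the sum over $i,j$ is at most $\kappa$ times its trace.
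By \eqref{eq:lieb}, the drift is nonpositive.
Bounded convergence, followed by Jensen's inequality in each independent initial position, gives
\[
E\tr e^{-xM/(\kappa h)}\le E\,\mc P(m_0)\le\tr\exp\Big(\kappa^{-1}\sum_i\log E\,\Xi_i(Z_{i,t})\Big).
\]
Convexity of the scalar exponential gives $\Xi_i\preceq I-(1-e^{-x})\Psi_i\Psi_i'/h$.
Since $\log m\preceq m-I$, the right side is at most $N\exp(-(1-e^{-x})\mu_0/(\kappa h))$.
Markov's inequality completes the proof, because $x(\mu_0-x)-(1-e^{-x})\mu_0\le-x^2/2$.
\end{proof}

\begin{lem}[Weighted Approximation]\label{lem:approx}
Let $r\ge q\ge2$, let $A\subset\mr^q$ be a cube of side $\eta$, and let $\omega\ge0$ be continuous and concave on its closure.
For every smooth $\psi$ there is a polynomial $\pi$ of degree less than $r$ with
\[
\sup_A\omega(\psi-\pi)^2\lesssim\frac{\eta^{2r}}{|A|}\int_A\omega|D^r\psi|^2,
\]
where the constant depends only on $q$ and $r$.
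\end{lem}

\begin{proof}
Let $\bar\omega=\sup_A\omega$, which we may assume is positive, and let $\mc I=|A|^{-1}\int_A\omega|D^r\psi|^2$.
Let $A'$ be the concentric cube of side $\eta/2$.
Concavity gives $\omega\ge\bar\omega/4$ on $A'$, and hence $\omega(x+t(y-x))\ge t\bar\omega/4$ for $x\in A$, $y\in A'$, and $t\in[0,1]$.
Let $\pi$ be the average over $y\in A'$ of the degree $r-1$ Taylor polynomial of $\psi$ at $y$.
The integral form of the remainder gives
\[
|\psi(x)-\pi(x)|\lesssim\eta^r\int_0^1t^{r-1}\frac1{|A'|}\int_{A'}|D^r\psi(x+t(y-x))|\,dy\,dt.
\]
By Cauchy--Schwarz and a change of variables, the inner average is at most $(2^{q+2}t^{-q-1}\mc I/\bar\omega)^{1/2}$.
The integral over $t$ converges because $r>(q+1)/2$.
Thus $\bar\omega\sup_A(\psi-\pi)^2\lesssim\eta^{2r}\mc I$.
\end{proof}

\end{document}
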